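# Time-optimal pursuit of a distant evader in the three-dimensional game of two cars

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum-time game between two vehicles of bounded curvature in three-dimensional space is solved for all initial states in which the vehicles are sufficiently far apart. The pursuer is assumed to be faster and to have one further advantage: a turning radius no larger than the evader's, a larger lateral acceleration (at constant speeds), or a capture radius above an explicit bound. The value is determined by the first time at which the evader's reachable set is contained *continuously* in the pursuer's, in a sense defined through supporting half-spaces. Optimal play runs along a common tangent of two turning circles. When the evader is behind the pursuer and heading toward it, the 2×2 matrix game of the planar theory becomes a game on a torus. The capture time is then given by a mountain-pass level, which on open sets of states lies strictly between the lower and upper values of that game. The distance threshold is not explicit.

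**Index Terms:** game of two cars, spatial Dubins vehicle, reachable set, continuous containment, saddle point.

## I. Introduction

In the game of two cars, posed by Isaacs [2], a pursuer and an evader move forward along paths of bounded curvature. The pursuer wants capture to happen early and the evader wants it to happen late. The game is usually studied in the plane, although the aircraft that motivate it move in space. This paper solves the spatial game when the pursuer is superior and the evader is initially distant.

In the plane, Cockayne [3] found when point capture is always possible, and optimal strategies were studied in [4]–[6]. Our starting point is the work of Chaudhari and Chakraborty [1]. They observed that containment of reachable sets does not determine the feedback capture time. They proposed that the pursuer must instead cover the evader's reachable set by a *continuous* family of paths. For distant planar vehicles they reduced the game to a 2×2 matrix whose entries are capture times along common tangents.

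Less is known in space. Rublein [7] gave sufficient conditions for capture; see also [8]. Shinar and Gutman [9] solved a linearized miss-distance game. Long-range games have also been approximated by singular perturbations [10]. Even for one vehicle, as many as seven circle–line–circle paths can join two spatial poses [11], [12]. We know of no exact minimum-time solution of the nonlinear spatial game that covers all initial headings.

The difficulty is that each vehicle has a whole circle of turning circles, and can slide from one to another after seeing what its opponent does. We show that this freedom matters at every large distance. The matrix rule does not extend to space, but continuous containment does. Our contributions, all under Assumption 1 below and at sufficiently large distance, are these.

1. We prove that the game has a saddle point and that continuous containment gives its exact value (Theorem 9).
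2. We construct optimal strategies whose play follows a common tangent of two turning circles (Theorem 10).
3. We show that neither the min–max nor the max–min of the spatial tangent game gives the value in general (Theorem 11).

The idea of continuous containment is due to [1]. Our definition is a variant of theirs, and we use none of their theorems. Without continuity it is the absorption condition of Krasovskii's theory [13]. Selecting a critical value topologically is the idea behind the Chaperon–Sikorav–Viterbo minimax solutions of Hamilton–Jacobi equations, which in general differ from viscosity solutions [14]. Section VI uses Mather's homotopy method [15]. The last phase of the chase uses the classical devices of trail following, parallel navigation and pure pursuit.

Sections II–IV set up the game and the containment criterion. Section V states the results, and Sections VI–IX and the Appendix prove them.

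## II. Problem Formulation

The pursuer and the evader have positions $p,e\in\mathbb R^3$ and unit headings $u,w$. They obey
$$\dot p=k_pv_pu,\quad \dot u=k_p\omega_p\alpha,\qquad \dot e=k_ev_ew,\quad \dot w=k_e\omega_e\beta. \tag{1}$$
Here $v_i>0$ is the top speed, $r_i>0$ is the minimum turning radius, and $\omega_i=v_i/r_i$. The inputs are measurable, with $\alpha\perp u$, $\beta\perp w$ and $|\alpha|,|\beta|\le1$.

We treat two models together: *variable speeds* $k_i\in[0,1]$, as in [1], and *constant speeds* $k_i\equiv1$, as in [2]. A stopped vehicle has steering input zero by convention, so a trajectory determines its inputs almost everywhere.

Put $z(t)=e(t)-p(t)$, $d(t)=|z(t)|$, $\hat z(t)=z(t)/d(t)$ and $\Delta=v_p-v_e$. The symbols $z,d,\hat z$ without an argument denote initial values. For a capture radius $r_c\ge0$, the capture time $T_c$ is the first time at which $d(t)\le r_c$.

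**Assumption 1.** We have $v_p>v_e$, and at least one of the following holds:

- (A1) $r_p\le r_e$.
- (A2) The speeds are constant and $v_p^2/r_p>v_e^2/r_e$.
- (A3) $r_c>r_pv_e/v_p$.

Condition (A1) includes the hypothesis of [1], and (A2) is the strict form of Cockayne's planar condition. Both allow point capture. Condition (A3) allows an arbitrarily agile evader.

A *strategy* is a nonanticipative map from the opponent's trajectories to one's own.

**Definition 2.** Strategies $\gamma_p,\gamma_e$ form a *saddle point with value* $T^*$ if
$$T_c(\gamma_p[e],e)\le T^*\le T_c(p,\gamma_e[p])$$
for all trajectories $p$ and $e$.

Remark 21 relates this value to other information patterns.

**Problem 3 (main problem).** Find a saddle point and its value for all initial headings when $d$ is large.

**Problem 4 (subsidiary problem).** Express that value through the reachable sets of the two vehicles.

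Throughout, $C$ denotes a constant that depends only on the parameters of the game, unless stated otherwise.

## III. Preliminaries

Statements about a single vehicle are written with position $x$, heading $u$, parameters $v,r,\omega$ and inputs $k,\alpha$.

### A. Turning circles and common tangents

Let $S_u$ be the circle of unit vectors orthogonal to $u$. Each $\sigma\in S_u$ determines an oriented *turning circle* with centre $x+r\sigma$. For a unit vector $n\ne\pm u$, the *azimuth* $\operatorname{az}(u,n)\in S_u$ is the normalized projection of $n$ on $u^\perp$. For $n=\pm u$ it may be any element of $S_u$.

The *CS trajectory toward $n$* runs at full speed on the circle $\operatorname{az}(u,n)$ until its heading is $n$, and then goes straight.

A *valid common tangent* is an oriented line that touches a pursuer circle at $A$ and then an evader circle at $B$, with matching orientations. Suppose the vehicles reach it by turning through angles $\varphi$ and $\psi$, and follow it at full speed. After the turns,
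$$d(t)=r_p\varphi+|AB|-r_e\psi-\Delta t. \tag{2}$$

### B. Reachable sets and losses

Put $g(u,n)=\theta-\sin\theta$, where $\theta=\angle(u,n)$. Then $\theta^3/\pi^2\le g\le\theta^3/6$. The function $g(u,\cdot)$ is $C^2$ except at $-u$, where it has a conical maximum. Let $t_*=\pi/\min(\omega_p,\omega_e)$.

The *loss* of a trajectory in the direction $n$ is
$$L(n,t)=vt-n\cdot(x(t)-x(0))+rg(u(t),n)-rg(u(0),n). \tag{3}$$

**Lemma 5.** We have $L=v\int_0^t\ell$, where, with $\sigma=\operatorname{az}(u,n)$,
$$\ell=1-k+k(1-n\cdot u)(1-\sigma\cdot\alpha)\ge0. \tag{4}$$
For $t\ge t_*$,
$$L(n,t)\ge\frac v4\int_{t_*}^t|u-n|^2+rg(u(t),n). \tag{5}$$
In particular, for $t\ge t_*$ the set $R(t)$ of positions reachable at time $t$ satisfies
$$\max_{y\in R(t)}n\cdot y=n\cdot x(0)+vt-rg(u(0),n), \tag{6}$$
and the CS trajectory toward $n$ attains the maximum.

*Proof.* Off the set $\{u=\pm n\}$ we have $\dot\theta=-k\omega\,\sigma\cdot\alpha$. On that set $k\alpha=0$ almost everywhere. Differentiating (3) gives (4).

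The angle $\theta$ falls by at most $1/r$ per unit length. So a path of length $s\ge r\theta(0)$ advances at most $s-rg(u(0),n)$ in the direction $n$, and a shorter path advances at most $r\sin\theta(0)$. In both cases the advance by time $t_*$ is at most $vt_*-rg(u(0),n)$. After $t_*$, use $1-k\,n\cdot u\ge|u-n|^2/4$. This gives (5), and (6) follows. ∎

Since $(1-n\cdot u)(1-\sigma\cdot\alpha)\le4$, formula (4) gives, for any $\sigma,\sigma'\in S_u$,
$$\ell\ge|\sigma-\sigma'|^2/16\quad\text{if } n\cdot u\le0\text{ and }\alpha=|\alpha|\sigma'. \tag{7}$$

A vehicle *steers toward* a measurable direction $\hat n(t)$ if $k=1$ and $\alpha=\operatorname{az}(u,\hat n)$ whenever $u\ne\hat n$. This is the subgradient flow of $\angle(\cdot,\hat n(t))$. That function is semiconvex away from $-\hat n(t)$, so the flow has a unique forward solution there.

**Lemma 6.** If a vehicle steers toward $\hat n\neq -u$ and $\angle(u,n)\le\pi-\delta'$, then $\ell\le C|n-\hat n|^2$, with $C$ depending on $\delta'>0$.

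*Proof.* If $u=\hat n$, then $\ell\le2(1-n\cdot u)=|n-\hat n|^2$. Otherwise let $n_\perp,\hat n_\perp$ be the projections on $u^\perp$. Then $1-n\cdot u\le C|n_\perp|^2$ and $|n_\perp||\sigma-\alpha|\le2|n_\perp-\hat n_\perp|$. ∎

### C. Trajectories that begin with a quarter turn

Suppose $n\cdot u<0$. The *$(\sigma,n)$-trajectory* runs at full speed through a quarter of the circle $\sigma$, and then follows the CS trajectory toward $n$. After its turns, $vt-n\cdot(x(t)-x(0))=rG(u,\sigma,n)$, where
$$G(u,\sigma,n)=\frac\pi2-n\cdot u+\kappa(n\cdot\sigma),\qquad \kappa(y)=\arccos y-\sqrt{1-y^2}-y.$$

We have $\kappa'\le-1$ and $\kappa'(0)=-2$. Hence $G\ge g(u,n)$, with equality exactly when $\sigma$ is an azimuth of $n$. Also $G(u,\sigma,-u)=\pi$. By differentiation, the spherical gradient of $rG$ in $n$ is minus the projection on $n^\perp$ of the displacement made during the turns.

The next lemma extends (4) to circles other than the best one.

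**Lemma 7.** Suppose $n\cdot u(t)\le-1/3$ on a time interval contained in $[0,t_*]$ and starting at $0$. There is a smooth equation $\dot\sigma=\mathcal A(u,\sigma,n)\dot u$ that preserves $\sigma\in S_u$. Its solutions, called *labels for $n$*, have these properties.

(a) If $g(u,n)$ is replaced by $G(u,\sigma,n)$ in (3), then $L=v\int\ell$ still holds, with the label as $\sigma$ in (4).

(b) Labels $\sigma,\sigma'$ for $n,n'$ along the same trajectory satisfy
$$|(\sigma-\sigma')(t)-(\sigma-\sigma')(0)|\le Ct\big(|(\sigma-\sigma')(0)|+|n-n'|\big).$$

(c) On a turning circle whose plane is parallel to $n$, run at full speed, the steering vector is a label with zero loss.

*Proof.* In the frame $(u,\sigma,u\times\sigma)$, write $n=(y_0,y_1,y_2)$ and $\alpha=(0,\alpha_1,\alpha_2)$. Put $Y=\sqrt{1-y_1^2}$ and define
$$\dot\sigma=k\omega(-\alpha_1u+\chi\,u\times\sigma),\qquad \chi=\frac1{\kappa'(y_1)}\Big(\alpha_2-\frac{\alpha_1(1-y_1)y_2}{Y(Y-y_0)}\Big).$$
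Using $\kappa'=-1-(1-y_1)/Y$ and $y_2^2=Y^2-y_0^2$, we get
$$\dot G=k\omega\big[-y_1\alpha_1-y_2\alpha_2+\kappa'(\chi y_2-\alpha_1y_0)\big]=-k\omega(1-y_0)\alpha_1.$$
This gives (a). Gronwall's inequality gives (b). In (c) we have $\alpha_2=y_2=0$, so $\chi=0$. ∎

## IV. Continuous Containment of Reachable Sets

**Definition 8.** The evader's reachable set $R_e(T)$ is *continuously contained* at time $T$ if there is a continuous family of pursuer trajectories $p_n$, indexed by the unit vectors with $n\cdot z\ge0$, such that
$$n\cdot p_n(T)\ge\max_{y\in R_e(T)}n\cdot y.$$
Continuity refers to uniform convergence of positions and headings. The infimum of such times is $T^{cc}$.

To evaluate $T^{cc}$, define the following functions from the initial state:
$$\begin{aligned}
f(n)&=n\cdot z+r_pg(u,n)-r_eg(w,n),\\
J(\sigma,n)&=n\cdot z+r_pG(u,\sigma,n)-r_eg(w,n),\\
K(\sigma,\tau,n)&=n\cdot z+r_pG(u,\sigma,n)-r_eG(w,\tau,n).
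\end{aligned}$$
For large $d$, (6) shows that dropping continuity from Definition 8 gives the time $\max f/\Delta$.

Let $N$ be the spherical cap of radius $\pi/16$ about $\hat z$. Given a small $\delta>0$, define a length $F$ as follows.

**Case 1:** $\angle(u,z)\le\pi-\delta$. Put $F=\max_n f(n)$.

**Case 2:** $\angle(u,z)>\pi-\delta$ and $\angle(w,z)\le3\pi/4$. Put $F=\min_{\sigma}\max_{n\in N}J(\sigma,n)$.

**Case 3:** $\angle(u,z)>\pi-\delta$ and $\angle(w,z)>3\pi/4$. On the torus $S_u\times S_w$ put
$$\Phi(\sigma,\tau)=\max_{n\in N}K(\sigma,\tau,n),\qquad F=\inf_{\mathcal L}\max_{\mathcal L}\Phi. \tag{8}$$
Here $\mathcal L$ ranges over the loops homotopic to a *vertical circle* $\{\sigma\}\times S_w$.

In Cases 2 and 3, the terms of $J$ and $K$, respectively, other than $n\cdot z$ have bounded derivatives up to order two. For large $d$ the spherical Hessian in $n$ is therefore at most $-d/2$ on $N$. So the maximizer $n(\sigma)$ or $n(\sigma,\tau)$ is unique, lies within $C/d$ of $\hat z$, and is $C/d$-Lipschitz. Moreover
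$$K(\sigma,\tau,n)\le\Phi(\sigma,\tau)-\frac d4|n-n(\sigma,\tau)|^2, \tag{9}$$
and similarly for $J$.

Critical points of $\Phi$ give valid common tangents. Stationarity in $\sigma$ and $\tau$ makes $n(\sigma,\tau)$ parallel to the planes of both circles, so each vehicle makes a single turn. Stationarity in $n$ puts the ends $A,B$ of these turns on one line with direction $n$. At such a point,
$$\Phi=r_p\varphi+|AB|-r_e\psi. \tag{10}$$
For a planar state, the four pairs of circles in that plane are critical, and the corresponding numbers $\Phi/\Delta$ are the matrix entries of [1].

## V. Main Results

### A. Capture time and continuous containment

**Theorem 9.** Under Assumption 1, there are $\delta>0$ and $d_0$, depending only on the parameters, such that every initial state with $d\ge d_0$ has a saddle point. Its value is
$$T^*=T^{cc}-\frac{r_c}\Delta,\qquad\text{and}\qquad T^{cc}=\frac F\Delta.$$

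*Proof.* See Section VII.

**Theorem 10.** In Theorem 9, the saddle point can be chosen so that $\gamma_p[e^*]=p^*$ and $\gamma_e[p^*]=e^*$ up to capture, where $p^*$ and $e^*$ each follow one turning circle and then the same valid common tangent. For this tangent, $F=r_p\varphi+|AB|-r_e\psi$.

*Proof.* See Section VIII.

### B. The tangent game on the torus

In Case 3, let $u_\perp,w_\perp$ be the projections of the headings on $z^\perp\cong\mathbb R^2$, and put
$$a=-\frac{d\,u_\perp}{2r_e},\qquad b=-\frac{d\,w_\perp}{2r_p}.$$

**Theorem 11.** (a) In Case 3, uniformly for bounded $a,b$ as $d\to\infty$,
$$F=d+\pi(r_p-r_e)+\frac2d\Big[r_p^2+r_e^2+2r_pr_e\min_{|\sigma|=1}\big(a\cdot\sigma+|\sigma+b|\big)\Big]+O(d^{-2}).$$

(b) For every sufficiently large $d$, there is a nonempty open set of pairs of headings in Case 3 on which
$$\max f\ \le\ \max_\tau\min_\sigma\Phi\ <\ F\ <\ \min_\sigma\max_\tau\Phi.$$

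*Proof.* See Section IX.

Thus continuity cannot be dropped from Definition 8, and the loops in (8) cannot be replaced by vertical circles.

**Remark 12.** When $u=w=-\hat z$, expansion (12) below shows that the four planar entries of $\Phi$ form a matching-pennies game to leading order. So at that state, for large $d$, even the planar 2×2 matrix has no saddle point.

## VI. Lipschitz Responses in the Tangent Game

We show that each player can secure the level $F$ in (8) by a response that varies slowly enough. No time variable occurs in this section, and $s,t$ denote angles.

Let $R_u$ be the rotation taking $-\hat z$ to $u$ about their common normal. Write $\sigma=R_u\bar\sigma$ and $\tau=-R_w\bar\tau$, where $\bar\sigma=(\cos s,\sin s)$ and $\bar\tau=(\cos t,\sin t)$ lie in $z^\perp$.

Put $\varepsilon=1/d$. The implicit function theorem, applied to the maximum of $\varepsilon K$, gives
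$$\Phi=\text{const}+r_p\kappa(u_\perp\cdot\bar\sigma)-r_e\kappa(-w_\perp\cdot\bar\tau)+\varepsilon\Psi(s,t,u_\perp,w_\perp,\varepsilon). \tag{11}$$
The first three terms add up to $K(\sigma,\tau,\hat z)$. The function $\Psi$ is smooth across $\varepsilon=0$, where it equals half the squared gradient of $K$ at $n=\hat z$. For $u_\perp=w_\perp=0$ this is $2|r_p\bar\sigma+r_e\bar\tau|^2$. Hence
$$\Phi=d+\pi(r_p-r_e)+2\varepsilon(r_p^2+r_e^2)+4r_pr_e\varepsilon\,\hat\Phi, \tag{12}$$
where $\hat\Phi$ is smooth in $(s,t,a,b,\varepsilon)$. At $\varepsilon=0$ it equals
$$m_{a,b}=a\cdot\bar\sigma+b\cdot\bar\tau+\bar\sigma\cdot\bar\tau.$$

We drop the bars when discussing $m=m_{a,b}$. Put $c_0=\min_\sigma\max_\tau m$. A circle $t=\text{const}$ is *horizontal*, and a circle $t-s=\text{const}$ is *diagonal*.

**Lemma 13.** We have $m\le c_0$ on some vertical circle, and $m\ge c_0$ on some horizontal or diagonal circle.

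*Proof.* The first assertion is the definition of $c_0$. For the second we may assume $|b|\ne1$, by compactness. Let $\sigma_0$ minimize $a\cdot\sigma+|\sigma+b|$. Then
$$b+\sigma_0=\nu\tau_0,\qquad a+\tau_0=-\lambda\sigma_0$$
for a unit vector $\tau_0$, some $\nu>0$ and some real $\lambda$. With $X=\sigma-\sigma_0$ and $Y=\tau-\tau_0$,
$$m-c_0=X\cdot Y+\frac\lambda2|X|^2-\frac\nu2|Y|^2. \tag{13}$$
If $\lambda\ge0$, the horizontal circle $Y=0$ works.

Suppose $\mu=-\lambda>0$. For each $\sigma\ne\sigma_0$ choose $\tau$ with $m\ge c_0$; then $Y\ne0$. Put $X'=X/|X|^2$ and $Y'=Y/|Y|^2$. The inequality $m\ge c_0$ becomes
$$|\mu Y'-X'|^2\le(1-\mu\nu)|X'|^2.$$
Since $X'\cdot\sigma_0=Y'\cdot\tau_0=-\tfrac12$, we have $\tau_0\cdot(\mu Y'-X')=a\cdot X'$. The directions of $X'$ fill an open half-circle, so $|a|^2\le1-\mu\nu$.

As $a=\mu\sigma_0-\tau_0$, this says $2\sigma_0\cdot\tau_0\ge\mu+\nu$. On the diagonal circle through $(\sigma_0,\tau_0)$, expression (13) equals $\frac12|X|^2(2\sigma_0\cdot\tau_0-\mu-\nu)\ge0$. ∎

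In the limit game, then, the evader either ignores the pursuer's choice or copies it through a fixed rotation. The next lemma makes this structure stable under perturbation. Let $\mathcal E_y$ be the ring of smooth germs at a point $y$ of the torus.

**Lemma 14.** If $(a,b)\ne(0,0)$, the set $Z$ of critical points of $m$ at level $c_0$ is finite. The functions $1,\cos s,\sin s,\cos t,\sin t$ span
$$\bigoplus_{y\in Z}\mathcal E_y/(m-c_0,m_s,m_t).$$

*Proof.* See the Appendix.

**Proposition 15.** Fix $0<\eta<1/2$. In Case 3, for all large $d$, there are maps $\Gamma_p:S_w\to S_u$ and $\Gamma_e:S_u\to S_w$, with Lipschitz constants $\eta$ and $1+\eta$ for Euclidean distance, such that
$$\Phi(\Gamma_p(\tau),\tau)\le F\le\Phi(\sigma,\Gamma_e(\sigma))\quad\text{for all }\sigma,\tau. \tag{14}$$
Their graphs meet at a critical point $(\sigma^*,\tau^*)$ of $\Phi$ with value $F$.

*Proof.* It suffices to prove (14) with some level $c$ in place of $F$. The first graph is then an admissible loop in (8), and the second meets every admissible loop, so $c=F$. Note that angular slopes bounded by $o(1)$ and by $1+o(1)$ give the required Lipschitz constants.

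Suppose no such level exists along a sequence of states with $d\to\infty$. After passing to a subsequence, one of the following occurs.

*(i) $|a|\to\infty$.* Then $\varepsilon=o(|u_\perp|)$. By (11) and $\kappa'\le-1$, the function $\Phi(\cdot,\tau)$ has a unique minimizer $\Gamma_p(\tau)$, close to the direction of $u_\perp$. There $\Phi_{ss}\ge|u_\perp|/C$ and $|\Phi_{st}|\le C\varepsilon$, so $\Gamma_p$ has slope $o(1)$. Take $c=\max_\tau\min_\sigma\Phi$, and let $\Gamma_e$ be constantly equal to a maximizing $\tau$.

*(ii) $|b|\to\infty$, or $(a,b)\to(0,0)$.* Now $\Phi(\sigma,\cdot)$ has a unique maximizer $\Gamma_e(\sigma)$. In the first situation its slope is $o(1)$, as in (i). In the second its slope is $1+o(1)$, because $\hat\Phi\to\cos(s-t)$ in $C^2$. Take $c=\min_\sigma\max_\tau\Phi$, and let $\Gamma_p$ be constantly equal to a minimizing $\sigma$.

*(iii) $(a,b)\to(a_0,b_0)\ne(0,0)$.* Put $\rho=(a,b,c)\in\mathbb R^5$ and $H=\hat\Phi-c$. We work near $\rho_0=(a_0,b_0,c_0)$ and $\varepsilon=0$, where $c_0=c_0(a_0,b_0)$.

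We use the Malgrange preparation theorem [15, Ch. IV] in this form. Let a module be finitely generated over the smooth germs in variables and parameters. If its quotient by the maximal ideal of the parameters is finite-dimensional, then it is finitely generated over the germs in the parameters alone.

Apply this at each point of $Z$ to the germs modulo $(H,H_s,H_t)$, with parameters $(\rho,\varepsilon)$. By Lemma 14 and Nakayama's lemma, the five derivatives $H_{\rho_j}$ generate the direct sum of these modules over the parameter germs. Away from $Z$, the ideal $(H,H_s,H_t)$ contains $1$. A partition of unity on the torus therefore gives
$$H_\varepsilon=\xi_0H+\xi_1H_s+\xi_2H_t+\sum_j\zeta_j(\rho,\varepsilon)H_{\rho_j},$$
with smooth coefficients, where the $\zeta_j$ do not depend on $(s,t)$.

The flow of $\partial_\varepsilon-\xi_1\partial_s-\xi_2\partial_t-\sum\zeta_j\partial_{\rho_j}$ preserves the sign of $H$ and maps tori to tori. Flowing to $\varepsilon=0$ gives a diffeomorphism of the torus that is $O(\varepsilon)$-close to the identity in $C^1$. It carries the sign of $\hat\Phi-c$ to the sign of some $m_{a',b'}-c'$.

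By Lemma 13, either $m_{a',b'}\le c'$ on a vertical circle, or $m_{a',b'}\ge c'$ on a horizontal or diagonal circle. Pull this circle back. For every $c$ in a fixed small interval $[c_0-h,c_0+h]$, we obtain one of two alternatives:

- an $\eta$-Lipschitz graph $\Gamma_p$ in $\{\hat\Phi\le c\}$;
- a $(1+\eta)$-Lipschitz graph $\Gamma_e$ in $\{\hat\Phi\ge c\}$.

By the Arzelà–Ascoli theorem, each alternative holds on a closed set of levels. Far along the sequence, the first holds at $c_0+h$ and the second at $c_0-h$. Since the interval is connected, both hold at some level.

Each of (i)–(iii) gives a contradiction, so (14) holds. Finally, $\Gamma_p\circ\Gamma_e$ is a contraction, so the graphs meet. At the common point, moving along the two graphs in both directions gives $|\Phi_t|\le\eta|\Phi_s|$ and $|\Phi_s|\le(1+\eta)|\Phi_t|$. Both derivatives therefore vanish. ∎

## VII. Proof of Theorem 9

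Let $f_t$ be the function $f$ formed from the state at time $t$. By (3),
$$f_t(n)=f(n)-\Delta t+L_p(n,t)-L_e(n,t). \tag{15}$$
The same identity holds for $J$ and $K$ when $\sigma,\tau$ move as labels and the losses are those of Lemma 7.

If the evader follows the CS trajectory toward $n$, then (6) gives, against every pursuer,
$$d(t)\ge n\cdot z(t)\ge f(n)-\Delta t\qquad(t\ge t_*). \tag{16}$$
In Case 1 the evader does this with a maximizer of $f$.

### A. The pursuer's strategy in Case 1

In this subsection, $C$ may depend on $\delta$, and $\varphi,\psi$ denote the angles between the two headings and the current line of sight $z(t)$.

**Lemma 16.** There is a constant $C_0$ such that, from any state with $d$ large, the pursuer can ensure
$$d(t)\le d+C_0(\varphi(0)+\psi(0))^3-\Delta t$$
until capture.

*Proof.* See the Appendix. This is the only place where (A1)–(A3) are used.

**Proposition 17.** There is a constant $t_1$ such that, in Case 1 with $d$ large, the pursuer can ensure $d(t)\le F-\Delta t$ from time $t_1$ until capture.

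*Proof.* Put $C_1=1024(C_0+r_e)/v_e$ and $t_1=t_*+6C_1$. Let $N_\delta$ be the cap of radius $\delta/4$ about $\hat z$. For $n\in N_\delta$ and $t\le t_1$, define
$$\Lambda(n,t)=F-f(n)+L_e(n,t)\ge0,$$
$$h_t(n)=n\cdot(e(t)-p(0))+r_pg(u(0),n)-r_eg(w(t),n)=F+v_et-\Lambda(n,t),$$
$$M_t(n)=\max_{N_\delta}h_t-h_t(n)+\ell_e(n,t)\ \le\ \Lambda(n,t)+\ell_e(n,t).$$
At $n=-w(t)$, use an azimuth that minimizes $\ell_e$. Then $M_t$ is lower semicontinuous.

*Step 1.* We show that
$$d\,|n-n'|^2\le C\big(M_t(n)+M_t(n')\big). \tag{17}$$
If $\angle(w(t),z)\le3\pi/4$, then $h_t$ has Hessian at most $-d/2$. Evaluating it at the midpoint of $n,n'$ gives (17).

Otherwise $h_t=\max_\tau h^\tau$, where $h^\tau$ has $G(w(t),\tau,n)$ in place of $g(w(t),n)$. Each $h^\tau$ has Hessian at most $-d/2$. Let $\tau,\tau'$ be the azimuths of $n,n'$. Add the midpoint inequalities for $h^\tau$ and $h^{\tau'}$, and use the bound on the mixed derivatives of $G$. This gives
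$$2\max h_t\ge h_t(n)+h_t(n')-C|\tau-\tau'||n-n'|+\frac d8|n-n'|^2.$$
By (7), $|\tau-\tau'|^2\le32(\ell_e(n,t)+\ell_e(n',t))$. Young's inequality now gives (17).

*Step 2.* The pursuer steers toward the lexicographically first minimizer $\hat n(t)$ of $M_t$. This choice is measurable and nonanticipative. It keeps $\angle(u(t),z)\le\pi-\delta$, because $u\cdot\hat z$ cannot decrease while that angle lies in $[\delta/4,\pi-\delta/4]$.

Lemma 6 and (17) give $\ell_p(n,t)\le CM_t(n)/d$. Since $\Lambda$ is nondecreasing in $t$, integration yields
$$L_p(n,t)\le\frac Cd\Lambda(n,t)\qquad(n\in N_\delta,\ t\le t_1). \tag{18}$$

*Step 3.* Put $I(t)=\int_{t_*}^t|u-w|^2$. The pursuer ends this phase at the first time $t\ge t_*$ at which
$$C_1|u(t)-w(t)|^3\le I(t).$$
This happens by time $t_1$. Otherwise $I>0$ and $\dot I>(I/C_1)^{2/3}$ on $(t_*,t_1]$. Then $I(t_1)\ge8C_1$, and the condition holds at $t_1$ after all.

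At the stopping time take $n=\hat z(t)\in N_\delta$. By (5) and (18), for large $d$,
$$\Lambda\ge\frac{L_p+L_e}2\ge\frac{v_eI}{16},\qquad \varphi^3\le CL_p\le\frac{C\Lambda}d.$$
Also $(\varphi+\psi)^3\le32(\varphi^3+|u-w|^3)$. The choice of $C_1$ thus gives
$$L_p+(C_0+r_e)(\varphi+\psi)^3\le\Lambda.$$
Since $f_t(n)\ge d(t)-r_e\psi^3$, identity (15) implies
$$d(t)+C_0(\varphi+\psi)^3\le F-\Delta t. \tag{19}$$
The pursuer now switches to the strategy of Lemma 16. ∎

### B. Both strategies in Cases 2 and 3

The players first use labels for a short time $t_0$. We choose constants in this order: first $\eta$ and $t_0$ small, then $\delta$ small compared with $t_0$, and finally $d_0$ large.

In particular, $\omega_it_0\le\pi/16$ and $8\delta\le\omega_pt_0$. For $n\in N$ and $t\le t_0$, Lemma 7 then applies to the pursuer in both cases and to the evader in Case 3. Lemma 6 applies to the evader in Case 2.

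**Proposition 18.** The pursuer can ensure that the state at time $t_0$ is in Case 1 and that $\max f_{t_0}\le F-\Delta t_0$.

*Proof.* For large $d$, the maximum of $f_{t_0}$ is attained in $N$.

*Case 2.* Let $\sigma^*$ attain the minimum defining $F$, and put $n^*=n(\sigma^*)$. By stationarity, $n^*$ is parallel to the plane of the circle $\sigma^*$. The pursuer runs on this circle at full speed, so $\alpha$ is a label for $n^*$.

For $n\in N$, take the label $\sigma$ that starts at $\sigma^*$. Then $\ell_p\le|\sigma-\alpha|^2\le C|n-n^*|^2$. By $g\le G$, (9) and (15),
$$f_{t_0}(n)\le F-\Delta t_0+(C-d/4)|n-n^*|^2\le F-\Delta t_0.$$

*Case 3.* For $\theta\in S_{w(0)}$, put $n_\theta=n(\Gamma_p(\theta),\theta)$. Let $\sigma_\theta,\tau_\theta$ be the two vehicles' labels for $n_\theta$, starting at $\Gamma_p(\theta)$ and $\theta$.

By Lemma 7(b), $\theta\mapsto\tau_\theta(t)$ is a bi-Lipschitz homeomorphism onto $S_{w(t)}$. So we can write $\beta(t)=|\beta(t)|\tau_{\hat\theta(t)}(t)$, with $\hat\theta$ measurable and determined by the evader's trajectory. The pursuer plays
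$$k_p=1,\qquad\alpha(t)=\sigma_{\hat\theta(t)}(t).$$
This is an ordinary differential equation for $u$ and the continuous function $\theta\mapsto\sigma_\theta$. It is measurable in time and Lipschitz in the supremum norm, so it defines a nonanticipative strategy.

Fix $n\in N$. Let $\tau$ be the evader's label for $n$ that *ends* at $\operatorname{az}(w(t_0),n)$, and put $\theta=\tau(0)$. Let $\sigma$ be the pursuer's label for $n$ that starts at $\Gamma_p(\theta)$. By Lemma 7(b),
$$|\sigma-\alpha|\le C|n-n_\theta|+2\eta|\tau-\tau_{\hat\theta}|.$$
With (7), this gives $\ell_p\le C|n-n_\theta|^2+128\eta^2\ell_e$. We require $128\eta^2v_p\le v_e$, so that $L_p-L_e\le C|n-n_\theta|^2$. Now (9), (14) and (15) give
$$f_{t_0}(n)\le K(\Gamma_p(\theta),\theta,n)-\Delta t_0+L_p-L_e\le F-\Delta t_0.$$

In both cases $|\alpha-\sigma^*|\le2\eta+Ct_0\le1/2$. Hence $|u(t_0)-u(0)|\ge\omega_pt_0/2\ge4\delta$, and the new state is in Case 1. ∎

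For the evader we use a different family, indexed by $\theta\in S_{u(0)}$. From now on, put $n_\theta=n(\theta)$ in Case 2 and $n_\theta=n(\theta,\Gamma_e(\theta))$ in Case 3. In both cases,
$$J(\theta,n_\theta)\ge F. \tag{20}$$
Let $\sigma_\theta$ be the pursuer's label for $n_\theta$ that starts at $\theta$.

Say that a pursuer trajectory *has turned* if $|u(t_0)+\hat z|\ge\delta$. The map $\theta\mapsto\operatorname{az}(u(t_0),n_\theta)$ is then $C/(\delta d)$-Lipschitz, while $\theta\mapsto\sigma_\theta(t_0)$ is a bi-Lipschitz homeomorphism. By the contraction principle, there is a unique $\Theta$ with
$$\sigma_\Theta(t_0)=\operatorname{az}(u(t_0),n_\Theta). \tag{21}$$

**Proposition 19.** The evader can ensure $f_{t_0}(n_\theta)\ge F-\Delta t_0$ for some $\theta$. If the pursuer has turned, this holds for $\theta=\Theta$.

*Proof.* Write $\alpha=|\alpha|\sigma_{\hat\theta}$ and put $q=\sqrt{v_e/v_p}<1$. We first arrange that, in every direction $n_\theta$,
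$$v_e\ell_e\le q\,v_p\ell_p. \tag{22}$$

In Case 2, the evader steers toward $n_{\hat\theta}$. Lemma 6 and (7) give $\ell_e\le C|n_\theta-n_{\hat\theta}|^2\le C\ell_p/d^2$.

In Case 3, let $\tau_\theta$ be the evader's label for $n_\theta$ that starts at $\Gamma_e(\theta)$. The evader plays
$$k_e=k_p,\qquad\beta=|\alpha|\tau_{\hat\theta},$$
which defines a strategy as before. By Lemma 7(b),
$$|\tau_\theta-\tau_{\hat\theta}|\le(1+C(\eta+t_0))|\sigma_\theta-\sigma_{\hat\theta}|.$$
We have $1-\tau_\theta\cdot\beta=1-|\alpha|+\frac12|\alpha||\tau_\theta-\tau_{\hat\theta}|^2$, and likewise for $1-\sigma_\theta\cdot\alpha$. Also $1-n_\theta\cdot w\le2\le(1+Ct_0)(1-n_\theta\cdot u)$. Hence $\ell_e\le(1+C(\eta+t_0))\ell_p$. This gives (22) for small $\eta$ and $t_0$.

By (15) and (22), for every $\theta$,
$$f_{t_0}(n_\theta)\ge F-\Delta t_0+(1-q)L_p-r_p\big[G(u(t_0),\sigma_\theta(t_0),n_\theta)-g(u(t_0),n_\theta)\big].$$
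If the pursuer has turned, the bracket vanishes at $\Theta$.

If it has not, its values of $G$ and $g$ are $\pi+O(\delta)$ at both times $0$ and $t_0$. The bracket is then $O(\delta)$. Since $n_\theta\cdot\dot p\le0$, we also have $L_p\ge v_pt_0-C\delta$. The claim follows because $\delta$ is small compared with $t_0$. ∎

### C. The containment time

**Proposition 20.** For large $d$, $T^{cc}=F/\Delta$.

*Proof.* Taking $n=\hat z$ shows that containment requires $T\ge d/(v_p+v_e)$, so only large $T$ matter. Put $D_n=v_pT-n\cdot(p_n(T)-p(0))$. By (6), the containment inequality reads
$$\Delta T\ge n\cdot z+D_n-r_eg(w,n). \tag{23}$$

*Containment holds if $\Delta T>F$.* We first define the family on a cap. In Case 1, use the CS trajectories on $N_\delta$. In Case 2, use the $(\sigma^*,n)$-trajectories on $N$.

In Case 3, use the $(\sigma(n),n)$-trajectories on $N$, with $\sigma(n)=\Gamma_p(\operatorname{az}(w,n))$. Then $J(\sigma(n),n)\le F$, and the only possible discontinuity is at $n=-w$. If $-w\in N$, every $\sigma=\Gamma_p(\tau)$ satisfies $J(\sigma,-w)=K(\sigma,\tau,-w)\le F$. The image of $\Gamma_p$ is a short arc. So we can redefine $\sigma(n)$ continuously, with values in that arc, on a disc about $-w$ so small that (23) remains true.

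For $n$ outside the cap, follow the trajectory of the nearest point of the cap until time $2t_*$, and then the CS trajectory toward $n$. Here $D_n=O(1)$, while $n\cdot z$ is below $d$ by a fixed multiple of $d$. Since $F=d+O(1)$, (23) holds.

*Containment fails if $\Delta T<F$.* In Case 1 this follows from $D_n\ge r_pg(u,n)$. In Cases 2 and 3, suppose a continuous family exists. Let $N'$ be a closed cap of radius $C/d$ about $\hat z$ that contains all the $n_\theta$.

If $n\in N'$ and $p_n$ has not turned, then (6), applied from time $t_0$, gives $D_n\ge v_pt_0+\pi r_p-C\delta$. But (20) gives
$$F\le n\cdot z+\pi r_p-r_eg(w,n)+C\delta,$$
which contradicts (23). So every $p_n$ with $n\in N'$ has turned.

The point $\Theta$ in (21) depends continuously on the trajectory. Indeed, uniform convergence of headings implies weak convergence of their bounded derivatives, and the label equation is linear in $\dot u$. Brouwer's theorem therefore gives $n\in N'$ with $n=n_{\Theta(p_n)}$.

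For this $n$, formula (6) applied from time $t_0$, together with (21) and Lemma 7(a), gives $D_n\ge r_pG(u(0),\Theta,n)$. Then (23) and (20) give $\Delta T\ge F$, a contradiction. ∎

**Proof of Theorem 9.** In Case 1, use Proposition 17 and (16). In Cases 2 and 3, use Propositions 18 and 19 first. Then apply Proposition 17 and (16) from time $t_0$, with the direction supplied by Proposition 19.

For $t\ge t_0+t_1$, the pursuer ensures $d(t)\le F-\Delta t$ until capture, and the evader ensures $d(t)\ge F-\Delta t$. For large $d$, no capture is possible before $t_0+t_1$. Hence $T^*=(F-r_c)/\Delta$, and Proposition 20 completes the proof. ∎

**Remark 21.** The evader does not need the pursuer's current input. Let $p^h$ go straight for time $h$ and then repeat the motion of $p$. Then $|p^h-p|\le2v_ph$, so the delayed strategy $p\mapsto\gamma_e[p^h]$ guarantees $T^*-O(h)$.

A delayed strategy has a well-defined outcome against every nonanticipative strategy. Hence $T^*=\inf_{\gamma_p}\sup_eT_c$, the lower value of Elliott and Kalton [16]. If $r_c>0$, the pursuer can be delayed in the same way, by aiming at a slightly smaller capture radius. Then $T^*$ is also the upper value.

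## VIII. Proof of Theorem 10

*Case 1.* Let the evader follow the CS trajectory toward a maximizer $n^*$ of $f$. Then $M_t(n^*)=0$, and (17) forces $\hat n(t)=n^*$. So the pursuer also follows the CS trajectory toward $n^*$.

At time $t_*$ both headings equal $n^*$, and the stopping rule applies. We have $n^*\cdot z(t_*)=F-\Delta t_*$, while (19) gives $d(t_*)\le F-\Delta t_*$. The vehicles are therefore on one line with direction $n^*$. From this state, each strategy in the proof of Lemma 16 goes straight as long as the evader does.

*Cases 2 and 3.* Let $n^*=n(\sigma^*)$ or $n^*=n(\sigma^*,\tau^*)$, respectively. Let the pursuer run on the circle $\sigma^*$. Let the evader steer toward $n^*$ in Case 2, and run on the circle $\tau^*$ in Case 3.

By Lemma 7(c), the steering vectors on the circles $\sigma^*,\tau^*$ are labels for $n^*$. In Case 3, also $\Gamma_p(\tau^*)=\sigma^*$ and $\Gamma_e(\sigma^*)=\tau^*$. So on $[0,t_0]$ each of these trajectories is the prescribed response to the other, and both losses vanish.

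The direction $n^*$ is within $\delta+C/d$ of $-u(0)$, and the pursuer has turned through at least $8\delta$. Its steering vector at $t_0$ is therefore the azimuth of $n^*$, and $\Theta=\sigma^*$. By (15), $f_{t_0}(n^*)\ge F-\Delta t_0$, and Proposition 18 forces equality.

Thus $n^*$ maximizes $f_{t_0}$. In Case 3, equality also shows that the evader's steering vector is an azimuth of $n^*$. This azimuth is unique, because the conical minimum of $-g(w(t_0),\cdot)$ prevents $f_{t_0}$ from having a maximum at $-w(t_0)$.

The argument for Case 1 now continues both trajectories along their circles and onto a common line. The formula for $F$ follows from (2). ∎

## IX. Proof of Theorem 11

By Lemma 13, the level (8) formed from $m_{a,b}$ is $c_0$. That level is 1-Lipschitz in the supremum norm of the function. So (12) proves (a).

In (b), the first inequality follows from $f=\max_\tau\min_\sigma K$. For the other two, take $a=(0,\frac12)$ and $b=(b_1,0)$, with $b_1$ near $1$.

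*The limit game.* At $b_1=1$ we have $m=(\sigma+b)\cdot(\tau+a)$. Its critical points at level $0$ are
$$P_\pm:\qquad\sigma=(-1,0),\quad\tau=(\pm\tfrac{\sqrt3}2,-\tfrac12).$$
Any other would have $\sigma\perp\tau$ and $\tau+a\parallel\sigma$. This would give $a\cdot\tau=-1$, which is impossible.

At $P_\pm$, formula (13) holds with $\nu=0$, $\lambda=\pm\sqrt3/2$ and $\sigma\cdot\tau=-\lambda$. Both points are nondegenerate. The point $P_+$ is the unique minimum of $m$ on its horizontal circle, and $P_-$ is the unique minimum on its diagonal circle. These minima are nondegenerate too. In particular, the lower and upper values of $m$ are both $0$.

*Perturbation.* For large $d$ and $b_1$ near $1$, the points $P_\pm$ persist as critical points of $\Phi$. They remain unique minima on the corresponding circles through them. Call their values $c_\pm$. After the normalization (12), no other critical value is near $0$.

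Every loop in (8) meets both circles, and $F$ is a critical value by Proposition 15. Hence
$$F=\max(c_+,c_-).$$
Since $|a|\ne1$, each $\Phi(\cdot,\tau)$ has a unique, nondegenerate minimum. So the lower value is attained at a critical point with $\Phi_{ss}>0$, which gives
$$\max_\tau\min_\sigma\Phi=c_+.$$

In the limit game, $c_+-c_-$ has derivative $\sqrt3$ in $b_1$ at $b_1=1$. So for each large $d$ there is $b_1^*$ at which $c_+=c_-$, and $c_->c_+$ for $b_1$ slightly below $b_1^*$.

*The upper value.* We claim that $\min_\sigma\max_\tau\Phi>F$ at $b_1^*$. Otherwise some vertical circle lies in $\{\Phi\le F\}$. It meets the horizontal and diagonal circles, so it passes through both $P_+$ and $P_-$. The two common tangents then touch the same pursuer circle and lie in its plane $\Pi$.

Their directions differ, since $n=\hat z-2\varepsilon(r_p\bar\sigma+r_e\bar\tau)+O(\varepsilon^2)$. Each tangent is coplanar with the evader's axis $e+\mathbb Rw$. That axis does not lie in $\Pi$, because $z,u,w$ are independent. It follows that the axis meets $\Pi$ in one point $Q$, which lies on both tangents.

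For either tangent,
$$Q=e+r_e\tan(\psi/2)\,w,\qquad B=Q+r_e\tan(\psi/2)\,n.$$
So the two angles $\psi$ agree. By (10), the equality $c_+=c_-$ means that $r_p\varphi+n\cdot(Q-A)$ is the same for both tangents.

The two tangents from $Q$ to one oriented circle have signed lengths $h$ and $-h$, with $h\ne0$. Their turning angles are $\varphi$ and $\varphi+2\arctan(h/r_p)$. We would need $h=r_p\arctan(h/r_p)$, which is impossible. This proves the claim.

Both strict inequalities therefore hold for $b_1$ slightly below $b_1^*$. By continuity they hold on an open set of headings. ∎

## X. Conclusion

Under Assumption 1 and at large distance, continuous containment gives the exact value of the spatial game of two cars. The mechanism is Proposition 15. The pursuer can secure the mountain-pass level by an almost constant response, and the evader by a response with Lipschitz constant close to one. Since the pursuer is faster, neither player gains by feinting against these responses.

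The threshold $d_0$ comes from a compactness argument. An explicit threshold, the equality case in (A2), and the close-range game are not treated here.

## Appendix

### Proof of Lemma 14

The two circles in Lemma 13 cross at a critical point $(\sigma_0,\tau_0)$ with value $c_0$. Measure $s,t$ from this point, and let $\vartheta$ be the oriented angle from $\sigma_0$ to $\tau_0$. Formula (13) holds at any critical point, and reads
$$m-c_0=4\sin\tfrac s2\sin\tfrac t2\cos\big(\vartheta+\tfrac{t-s}2\big)+2\lambda\sin^2\tfrac s2-2\nu\sin^2\tfrac t2.$$
The two circles show that $\nu\ge0$, and that $\lambda\ge0$ or $2\cos\vartheta+\lambda-\nu\ge0$.

Off the circles $s=0$ and $t=0$, put $x=\cot\frac s2$ and $y=\cot\frac t2$. There $m-c_0$ is a positive multiple of
$$W=\lambda y^2+2xy\cos\vartheta-\nu x^2-2(x-y)\sin\vartheta+2\cos\vartheta+\lambda-\nu.$$

A point of $Z$ other than the origin lies on $s=0$ only if $\nu=0$ and $\cos(\vartheta+t/2)=0$. This requires $\cos\vartheta\ne0$, and the point is then unique and nondegenerate. The same holds on $t=0$, with $\lambda$ in place of $\nu$.

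*Suppose $\lambda\nu+\cos^2\vartheta\ne0$.* The origin is nondegenerate, and $W$ has a single critical point, also nondegenerate. If $\lambda=\nu=0$, the critical value of $W$ is $2/\cos\vartheta\ne0$. So $Z$ consists of at most three nondegenerate points, and each local quotient is $\mathbb R$.

The torus lies on a sphere in $\mathbb R^4$, so these points are affinely independent. Affine functions of $(\sigma,\tau)$ therefore take arbitrary values on $Z$.

*Suppose $\lambda\nu+\cos^2\vartheta=0$.* If $\lambda\ge0$, then $\cos\vartheta=0$ and $\lambda\nu=0$. If $\lambda<0$, the inequality of arithmetic and geometric means forces $-\lambda=\nu=\cos\vartheta$. Here $\cos\vartheta=1$ would give $a=b=0$. Thus $\sin\vartheta\ne0$ in every case.

In each of these cases $W$ has no critical zero, so $Z$ is the origin alone. Moreover
$$m-c_0=2A\sin^2\tfrac\xi2-4\sin\vartheta\sin\tfrac s2\sin\tfrac t2\sin\tfrac{t-s}2,$$
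where $A$ is a constant and $\xi$ is one of $s,t,t-s$. Let $\zeta$ be one of $s,t$, different from $\xi$.

If $A\ne0$, give $\xi$ weight two and $\zeta$ weight one. The leading part is $\frac12(A\xi^2\pm\xi\zeta^2\sin\vartheta)$. Eliminating $\xi$ shows that the quotient by $(m_s,m_t)$ is $\mathbb R[\zeta]/(\zeta^3)$. It is spanned by $1,\sin\zeta,\cos\zeta$.

If $A=0$, the leading part is a nonzero multiple of $st(t-s)$. Its derivatives $t^2-2st$ and $2st-s^2$ generate all cubic monomials. By Nakayama's lemma, the quotient is spanned by $1,s,t,s^2$, and hence by $1,\sin s,\sin t,\cos s$. ∎

### Proof of Lemma 16

Write $\varphi,\psi$ for the initial angles.

*Condition (A1).* The pursuer can merge into the initial line of sight by turning through $\varphi+\chi$ and then back through $\chi$, where $2(1-\cos\chi)=1-\cos\varphi$. This path advances at most $3r_p$ along the line. Since $\chi\le\varphi$, its length exceeds its advance by at most $r_p\varphi^3/2$.

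Use the reversed construction at the other end. This gives a path to the evader's initial position and heading of length at most $d+r_p(\varphi^3+\psi^3)/2$. The pursuer follows this path at full speed, and then follows the evader's trail, which is admissible because $r_p\le r_e$. The remaining arc length bounds $d(t)$ and decreases at rate at least $\Delta$.

*Conditions (A2) and (A3).* Define a target heading. Under (A3), put $u^*=\hat z(t)$. Under (A2), put
$$v_pu^*=v_ew_\perp+\sqrt{v_p^2-v_e^2|w_\perp|^2}\;\hat z(t),$$
where $w_\perp$ is the component of $w$ orthogonal to $z(t)$.

For a fixed line of sight, the map $w\mapsto u^*$ is $(v_e/v_p)$-Lipschitz. It scales parallels by $v_e/v_p$, and meridians by $(v_e/v_p)|w\cdot\hat z|/(u^*\cdot\hat z)\le v_e/v_p$. So $u^*$ turns at rate at most $\omega_ev_e/v_p+C/d(t)$ under (A2), and at most $C/d(t)$ under (A3). At large distance, this is below $\omega_p$ by a fixed margin.

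Initially $\angle(u,u^*)\le\varphi+\psi$. By steering toward $u^*$, the pursuer attains it within time $C(\varphi+\psi)$. If $u=-u^*$, it first makes a short turn in any plane. During this phase $\dot d\le-\Delta+C(\varphi+\psi)^2$, so the phase costs at most $C(\varphi+\psi)^3$.

Afterwards the pursuer keeps $u=u^*$. Under (A2), it uses the line of sight at the matching time. The relative velocity is parallel to that line, so the line of sight stays fixed and $|\dot u|\le\omega_ev_e/v_p<\omega_p$. Under (A3), $|\dot u|\le v_e/d(t)<\omega_p$ until capture. In both cases $\dot d\le-\Delta$. ∎
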